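# BDRS Can Fail for Every Cost Matrix Larger Than 3×3

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known counterexamples to the convergence of the Bregman Douglas–Rachford splitting method (BDRS) for optimal transport use special costs that have many optimal plans. We show that no special cost is needed. For every real $m\times n$ cost matrix with $m,n\ge3$ and $(m,n)\ne(3,3)$, there is an open set of positive marginals for which, at every step size, BDRS fails to converge from a suitable positive initialization. For generic costs, these problems have a unique and nondegenerate optimal plan. When $(m,n)\ne(4,3)$, the failure occurs on an open set of initializations. When $m\ge5$, the data can be chosen so that the $\ell_1$ row residual exceeds any prescribed number below 2 infinitely often, and 2 is best possible. The proof finds one of three small trees in every such cost matrix and constructs a self-sustaining oscillation on each tree. The case $3\times3$ remains open.

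## 1 The Bregman Douglas–Rachford Splitting Method for Optimal Transport

Let $C\in\mathbb R^{m\times n}$, and let $r,c$ be positive probability vectors, called marginals. The discrete optimal transport problem is
$$\min_{X\ge0}\ \langle C,X\rangle,\quad\text{s.t.}\quad X\mathbf 1=r,\quad X^\top\mathbf 1=c.\tag{1.1}$$
Fix $\eta>0$ and put $H=e^{-C/\eta}$. With the entropy kernel and step size $1/\eta$, the BDRS method of Ma, Xiao and Zhao [7] starts from $X^0>0$ and $v^{-1}>0$ and computes
$$\text{(BDRS-OT)}\qquad u^k=\frac{r}{(X^k\odot H)v^{k-1}},\quad v^k=\frac{c}{(X^k\odot H)^\top u^k},\quad X^{k+1}=\operatorname{diag}(u^k)(X^k\odot H)\operatorname{diag}(v^k).$$
Here $\odot$, division, exponentials and logarithms act componentwise. Chin and Schiffer [1] showed that this is also the IPOT method [9] with one warm-started inner iteration. The case $C=0$ is an algorithm for scaling the matrix $X^0$, and we call it (BDRS-MS).

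Ma [6] proved that (BDRS-MS) converges when all cross-ratios of $X^0$ are below $7+4\sqrt3$. Lemley [4] raised this bound to 43 and proved convergence when $\min(m,n)\le2$. For general costs, Hou and Toh [3] proved convergence from a feasible $X^0$ and a zero multiplier when $\eta$ is large enough.

In the other direction, Ma [5] found a $36\times6$ cycle of (BDRS-MS) and lifted it to one $72\times12$ block-constant cost. Lemley [4] gave computer-certified attracting cycles of (BDRS-MS) for all $m,n\ge3$ except $3\times3$. In these examples the oscillation takes place on blocks where the cost is constant. They leave open whether a generic cost, a strictly convex cost on the line, or some other hypothesis on $C$ restores convergence.

We show that for these sizes no hypothesis on $C$ alone can do so. Call $C$ *generic* if its alternating sum around every cycle of the complete bipartite graph of rows and columns is nonzero.

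**Theorem 1.1.** *Let $m,n\ge3$ with $(m,n)\ne(3,3)$, and let $C\in\mathbb R^{m\times n}$ be arbitrary. There is a nonempty open set $\mathcal M$ of positive marginals with the following property. For every $(r,c)\in\mathcal M$ and every $\eta>0$, there is a positive initialization for which the iterates $X^k$ of (BDRS-OT) do not converge and*
$$\limsup_{k\to\infty}\|X^k\mathbf 1-r\|_1>0.\tag{1.2}$$
*The following can be arranged in addition.*

*(a) If $(m,n)\ne(4,3)$, the conclusion holds on a nonempty open set of initializations.*

*(b) If $m\ge5$ and $\kappa<2$ is prescribed, the limit superior in (1.2) exceeds $\kappa$ on that open set.*

*(c) If $C$ is generic, then for $(r,c)\in\mathcal M$ problem (1.1) has a unique solution, and it has $m+n-1$ positive entries.*

The theorem is false for $\min(m,n)\le2$, by Lemley's result for $C=0$. Thus $3\times3$ is the only undecided size. The constant 2 in (b) is optimal because $X^k$ has total mass one for $k\ge1$. Our marginals are very uneven and our initializations are specially chosen. We make no claim about the initialization $X^0=\mathbf 1\mathbf 1^\top$, $v^{-1}=\mathbf 1$.

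The proof also gives a partial converse to the cross-ratio conditions of [4, 6]. The *cycle ratios* of a positive matrix $M$ are the exponentials of the alternating sums of $\log M$ around cycles. Cycles of length four give the cross-ratios.

**Corollary 1.2.** *For $m,n$ as in Theorem 1.1 there is $\Theta>1$ such that the following holds. If no cycle ratio of $M\in\mathbb R^{m\times n}_{++}$ lies in $[1/\Theta,\Theta]$, then (BDRS-MS) fails to converge for some positive marginals, some positive column scaling $X^0$ of $M$, and some $v^{-1}>0$.*

This applies to the Gibbs kernel $e^{-C/\varepsilon}$ of every generic cost of these sizes, once $\varepsilon$ is small enough.

## 2 BDRS on a Tight Tree

For any sequence $(s_k)$ we write
$$\dot s_k=s_k-s_{k-1},\qquad \hat s_k=s_k+\dot s_k,\qquad \ddot s_k=s_{k+1}-\hat s_k=\dot s_{k+1}-\dot s_k .$$
We also put $\sigma(t)=1/(1+e^{-t})$.

Let $K\ge0$ have connected support. In terms of the logarithms $x^k$ of the cumulative column scalings, (BDRS-MS) is the second-order recurrence of [5, 6]:
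$$x^{k+1}=\log\frac{c}{K^\top\big(r/(Ke^{\hat x^k})\big)},\qquad X^{k+1}=\operatorname{diag}\Big(\frac r{Ke^{\hat x^k}}\Big)K\operatorname{diag}(e^{x^{k+1}}).\tag{2.1}$$
We regard $x^k$ modulo constant vectors, with the norm $\operatorname{osc}x=\max_jx_j-\min_jx_j$. A *state* is a pair $(x^k,x^{k-1})$. Multiplying $r$ or $c$ by a positive scalar does not affect the states, so we may specify marginals up to such factors.

### 2.1 Three unavoidable trees

A spanning tree $T$ of a submatrix $\mathcal I\times\mathcal J$ is *tight* for $C$ if there are vectors $\varphi,\beta$ with $C_{ij}\ge\varphi_i+\beta_j$ on $\mathcal I\times\mathcal J$ and equality on $T$. Such trees are familiar from triangulations of products of simplices [2]. We need the three with incidence matrices
$$T_1=\begin{pmatrix}1&1&0&0\\0&1&1&1\\0&0&0&1\end{pmatrix},\qquad T_2=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad T_3=\begin{pmatrix}1&0&0\\1&1&1\\0&1&0\\0&0&1\end{pmatrix}.$$

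**Lemma 2.1.** *Up to permutations of rows and columns:*

*(i) $T_2$ or $T_3$ is tight for every $4\times3$ cost;*

*(ii) $T_2$ is tight on a submatrix of every $5\times3$ cost;*

*(iii) $T_1$ is tight for every $3\times4$ cost.*

*Proof.* Consider an $N\times3$ problem with unit row masses, in which no nonempty proper set of columns has integer mass. The support of an optimal vertex is a forest whose components have integer mass. Hence it is a spanning tree, and it is tight by complementary slackness. Its row degrees sum to $N+2$. So either one row meets all three columns (a *star*), or two rows join a middle column to two end columns (a *path*). The other rows have degree one, and we call them *private*.

(i) Take column masses $(4/3,4/3,4/3)$. In a star, each column has one private row, which gives $T_3$. In a path, each end column has one private row and the middle column has none, which gives $T_2$.

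(ii) Take column masses $\ell_j+2/3$, where the integers $\ell_j\ge0$ sum to $N-2$. A star is impossible, since its central row would have three entries $2/3$. In a path, the two shared rows give $2/3$ to the ends and $1/3$ each to the middle. Thus column $j$ has $\ell_j$ private rows. For $N=5$, take $\ell=(1,1,1)$ and delete the private row of the middle column.

(iii) Transpose the cost. We need a path with one private row at the middle and one at an end. Apply the construction in (ii) with $\ell=(1,0,1)$ and with $\ell=(1,1,0)$. If neither tree is as required, we obtain two tight copies of $T_2$ with different middle columns. Each supports an optimal plan for the masses in (i), so that problem has two solutions. This proves (iii) on a dense set of costs. The general case follows because there are finitely many trees and tightness of each is a closed condition. $\square$

### 2.2 Following a tight tree

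**Lemma 2.2.** *Let $T$ be tight for $C$ on $\mathcal I\times\mathcal J$. Let $K$ have support $T$, and let $\bar r,\bar c$ be positive marginals on $\mathcal I,\mathcal J$. Extend $\bar r$, $\bar c$ and the matrices produced by (2.1) by zeros.*

*For all $\xi,R>0$ there are $\beta\in\mathbb R^n$, a nonempty open set $\mathcal M$ of positive marginals within $\xi$ of $(\bar r,\bar c)$, and a nonempty open set $\mathcal N\subset\mathbb R^{m\times n}_{++}$ with the following property. Take $\eta>0$, $(r,c)\in\mathcal M$, $\tilde K\in\mathcal N$, and $x^{-1},x^0\in\mathbb R^n$ of oscillation at most $R$. Run (BDRS-OT) from*
$$X^0=\tilde K\operatorname{diag}(c\odot e^{x^0}),\qquad v^{-1}=e^{\beta/\eta+x^0-x^{-1}},\tag{2.2}$$
*and put $x^{k+1}=x^k+\log v^k-\beta/\eta$. If $\operatorname{osc}x^l_{\mathcal J}\le R$ for all $l\le k$, then $x^{k+1}_{\mathcal J}$ and $X^{k+1}$ are within $\xi$ of the output of (2.1) for the data $K,\bar r,\bar c$ and the state $(x^k_{\mathcal J},x^{k-1}_{\mathcal J})$.*

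*Proof.* Let $\varphi,\beta$ certify tightness. For $j\notin\mathcal J$, put $\beta_j=\min_{i\in\mathcal I}(C_{ij}-\varphi_i)$ and add one minimizing edge to $T$. Call the resulting tree $T'$. For $i\notin\mathcal I$, put $\varphi_i=\min_j(C_{ij}-\beta_j)$. Then $\Gamma_{ij}=C_{ij}-\varphi_i-\beta_j$ is nonnegative and vanishes on $T'$.

Replacing $C,u^k,v^k$ by $\Gamma$, $u^k\odot e^{-\varphi/\eta}$, $v^k\odot e^{-\beta/\eta}$ does not change $X^k$. Put $K^k=\tilde K\odot e^{-(k+1)\Gamma/\eta}$. Accumulating the scalings, as in [1], gives
$$e^{-x_j^{k+1}}=\sum_iU_{ij},\qquad X^{k+1}_{ij}=c_jU_{ij}e^{x_j^{k+1}},\qquad U_{ij}=\frac{r_iK^k_{ij}}{\sum_lK^k_{il}c_le^{\hat x^k_l}}.\tag{2.3}$$

Define $K^*$ on the rows in $\mathcal I$ to be $K_{ij}/\bar c_j$ on $T$, one on $T'\setminus T$, and zero elsewhere. For small $\xi'>0$, let $\mathcal N$ consist of the positive matrices whose rows in $\mathcal I$ differ from $K^*$ by less than $\xi'$ in each entry. Then $K^k\in\mathcal N$ for all $k$ and $\eta$. Let $\mathcal M$ consist of the positive marginals at distance less than $\xi'$ from $(\bar r,\bar c)$ with $\sum_{i\notin\mathcal I}r_i<\xi'\min_jc_j$.

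Consider the reference map obtained from (2.3) by using $K^*,\bar r,\bar c$ and dropping the rows outside $\mathcal I$. Its denominators and the sums $\sum_iU_{ij}$ are positive. It depends only on $\hat x_{\mathcal J}$, and on $\mathcal J$ it equals (2.1). Choose $R'\ge R$ so that its output vector has oscillation at most $R'-1$ whenever $\operatorname{osc}\hat x_{\mathcal J}\le3R$.

For $i\notin\mathcal I$ we have $U_{ij}\le r_ie^{-\hat x_j}/c_j$. Hence, as $\xi'\to0$, the map (2.3) tends to the reference map uniformly on $\{\operatorname{osc}\hat x\le3R'\}$. For small $\xi'$, induction gives $\operatorname{osc}x^l\le R'$ for $l\le k+1$, together with the claimed accuracy. $\square$

## 3 The Construction Strategy

A nonempty compact set $\mathcal K$ of states is a *trap* if the orbit of every state in $\mathcal K$ later reaches the interior of $\mathcal K$ and produces two different matrices on the way. We call this part of the orbit a *circuit*. We construct traps on $T_1$ and $T_2$, and a weaker substitute on $T_3$.

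On each tree, (2.1) has two degrees of freedom. A slow variable $s$ moves like a ball under a nearly constant force directed toward $s=0$. A fast variable $w$ is a damped oscillator whose force changes when $s$ passes from one side to the other. Each passage slows the ball. However, an upward passage also excites $w$, and the decay of this excitation pushes the ball upward. We arrange a net gain at one speed and a net loss at another.

### 3.1 The fast variable

The first inequality in (3.1) below is an energy estimate of the kind used for Nesterov's method. A decreasing energy also underlies the two-column theorem of [4]. The second inequality supplies the gain in speed.

**Lemma 3.1.** *Let $\psi\in C^2(\mathbb R)$ satisfy $0<\psi''\le1$ and have minimum $0$ at $w^*$. Suppose that $w_{k+1}=\hat w_k-g_k+e_k$ for $k\ge0$, where $g_k=\psi'(\hat w_k)$. Put*
$$E_k=\sqrt{2\psi(\hat w_k)+\dot w_k^2},\qquad \tilde E_k=\sqrt{2\psi(\hat w_k)+(\dot w_k-g_k)^2},\qquad \Sigma_k=\sum_{l<k}g_l^2 .$$

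*(a) We have $|g_k|\le\tilde E_k$, $|\dot w_k|\le E_k\le2\tilde E_k$, and*
$$\sqrt{\tilde E_k^2+\Sigma_k}\le\tilde E_0+3\sum_{l<k}|e_l|,\qquad \sqrt{E_k^2+3\Sigma_k}\ge E_0-3\sum_{l<k}|e_l|.\tag{3.1}$$

*(b) If $\tilde E_0\le Q$ and $|e_k|\le Q\exp(-k)$, then $w_k\to w^*$ at a rate depending only on $\psi$ and $Q$.*

*(c) The unperturbed recurrence is a contraction near $(w^*,w^*)$ in a suitable norm.*

*Proof.* (a) Since $\psi\ge0$ and $\psi''\le1$, we have $|\psi'|\le\sqrt{2\psi}$. This gives the first two claims and shows that $\sqrt{2\psi}$ is 1-Lipschitz.

Suppose first that $e_k=0$. Then $\dot w_{k+1}=\dot w_k-g_k$ and $d:=\hat w_{k+1}-\hat w_k=\dot w_{k+1}-g_k$. The standard inequalities for smooth convex functions [8, Theorem 2.1.5] give
$$g_kd\le\psi(\hat w_{k+1})-\psi(\hat w_k)\le g_{k+1}d-\tfrac12(g_{k+1}-g_k)^2 .$$
Expanding the squares yields $E_{k+1}^2\ge E_k^2-3g_k^2$ and $\tilde E_{k+1}^2\le\tilde E_k^2-g_k^2$.

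A nonzero $e_k$ shifts $\hat w_{k+1}$ by $2e_k$. It shifts $\dot w_{k+1}$ and $\dot w_{k+1}-g_{k+1}$ by at most $|e_k|$. It therefore changes $E_{k+1}$ and $\tilde E_{k+1}$ by at most $3|e_k|$. The triangle inequality and induction give (3.1).

(b) By (a), $\Sigma_k\le49Q^2$ for all $k$. For each large $p$, some $k\in[p,2p]$ therefore has $g_{k-2}^2+g_{k-1}^2=O(Q^2/p)$. Then $w_{k-1}$ and $w_k$ are close to $w^*$, so $\tilde E_k$ is small. Apply (a) again from time $k$.

(c) The linearization has characteristic polynomial $z^2-2\lambda z+\lambda$, where $\lambda=1-\psi''(w^*)\in[0,1)$. Both roots have modulus $\sqrt\lambda$. $\square$

### 3.2 The slow variable

If $\ddot s_k=-a+e_k$ for $0\le k<N$, then summing twice gives
$$\Big|\dot s_0+\dot s_N-a-\frac{2(s_N-s_0)}N\Big|=\Big|\sum_{k<N}\Big(\frac{2k}N-1\Big)e_k\Big|\le\sum_{k<N}|e_k|.\tag{3.2}$$
The next lemma shows that a long flight nearly preserves speed. In its applications, $\zeta_k$ is the distance of the fast variable from equilibrium.

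**Lemma 3.2.** *Fix $\theta\in(0,1)$, $Q\ge1$, $\bar V\ge10$ and $\tau\in(0,1/Q)$. There are $\rho,L_0>0$ such that the following holds for $0<a\le1$, $0\le b\le Q$ and $L\ge L_0$. Suppose that $\zeta_k\ge0$ and that*
$$\zeta_{k+1}\le\theta\zeta_k+Qe^{-s_k},\qquad|\ddot s_k+a|\le b(\zeta_k+e^{-s_k})\tag{3.3}$$
*whenever $s_k\ge Q$, $|\dot s_k|\le\bar V+5$ and $\zeta_k\le1/Q$. Suppose also that $\zeta_0\le\rho$, $\dot s_0=V\in[10,\bar V]$ and $L\le s_0\le L+V$. Then there is a first $N$ with $s_N<L$, and*
$$\zeta_N\le\tau,\qquad|\dot s_N+V|\le6a+b\tau,\qquad|\dot s_k-V+ka|\le1\quad(0\le k\le N).$$

*Proof.* We prove by induction on $p$ that, if $s_k\ge L$ for $0\le k<p$, then (3.3) holds for these $k$ and
$$\zeta_p+\sum_{k<p}(\zeta_k+e^{-s_k})\le\tau .$$
Assume this for $p$. For $k\le p$ it gives $|\dot s_k-V+ka|\le1$, and hence
$$|s_k-s_0-k(V-a(k+1)/2)|\le k.$$
In particular, $s_k\ge L+k$ if $ka\le V+2$, and $\dot s_k\le-1$ otherwise.

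If also $s_p\ge L$, the same estimate gives $ap\le2V+3$. Thus $|\dot s_p|\le V+4$, and (3.3) holds at $p$. Summing over the two ranges of $k$ gives $\sum_{k\le p}e^{-s_k}\le4e^{-L}$. Therefore $\sum_{k\le p+1}\zeta_k\le(\rho+4Qe^{-L})/(1-\theta)$. This completes the induction if $\rho$ is small and $L_0$ is large.

It follows that $N$ exists, that $V+2<aN\le2V+4$, and that $|s_N-s_0|\le2V+5$. Now apply (3.2). $\square$

## 4 A 3×4 Counterexample on $T_1$

Like the $3\times4$ example of [4], this construction uses light columns and alternates long flights with short passages. It lives on a different tree, as Lemma 2.1(iii) requires.

### 4.1 The counterexample

For $D\ge10$ and small $\alpha,\epsilon>0$, put
$$\nu=\frac2{e^D-1},\quad f=(1+\nu)\alpha,\quad \ell=1-\alpha-f,\qquad K=\begin{pmatrix}1&\epsilon\alpha&0&0\\0&\epsilon\alpha&\epsilon\ell&\epsilon f\\0&0&0&1\end{pmatrix}.$$
Let $r,c$ be proportional to the row and column sums of $K$. With $z=e^{\hat x^k}$ and $q=e^{x^{k+1}}$, recurrence (2.1) reads
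$$q_1=\frac{z_1+\epsilon\alpha z_2}{1+\epsilon\alpha},\quad q_3=\alpha z_2+\ell z_3+fz_4,\quad q_4=\frac{(1+\epsilon f)z_4}{1+\epsilon fz_4/q_3},\quad q_2=\frac{2q_1q_3}{q_1+q_3}.$$
After two steps, both vectors of the state satisfy the last relation. We work on this invariant manifold, using
$$s_k=x_4^k-x_1^k,\qquad w_k=x_3^k-x_4^k,\qquad t_k=s_k+w_k .$$
Define
$$A_k=\frac{\sigma(t_k)^2}{\sigma(t_{k-1})},\quad B_k=\frac{\sigma(-t_k)^2}{\sigma(-t_{k-1})},\quad\lambda_k=\ell+2\alpha B_k,\quad\pi_k=\frac f{f+\lambda_ke^{\hat w_k}}.$$
Since $z_2=2A_kz_1=2B_kz_3$, we obtain
$$w_{k+1}=\log(f+\lambda_ke^{\hat w_k})+\log\frac{1+\epsilon\pi_k}{1+\epsilon f},\qquad \ddot s_k=-\log\frac{(1+\epsilon\pi_k)(1+2\epsilon\alpha A_k)}{(1+\epsilon f)(1+\epsilon\alpha)}=:-\epsilon G_k.\tag{4.1}$$

This system and $G_k$ extend smoothly to $\epsilon=0$. There $\dot s$ is constant and $G_k=\pi_k-f+2\alpha A_k-\alpha$. Writing $h_k=-\ddot w_k$, we then have $1-\pi_k=\lambda_ke^{h_k}$, so
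$$G_k=2\alpha(A_k-B_k)-\lambda_k(e^{h_k}-1)\qquad(\epsilon=0).\tag{4.2}$$
If $|\dot t_k|\le U$ with $U\ge1$, the definitions give
$$|A_k-\mathbf 1_{t_k>0}|\le e^{U-|t_k|},\qquad|B_k-\mathbf 1_{t_k\le0}|\le e^{U-|t_k|}.\tag{4.3}$$

Thus $\lambda_k$ tends to $\lambda^+=1-(2+\nu)\alpha$ as $t\to+\infty$, and to $\lambda^-=1-\nu\alpha$ as $t\to-\infty$. At $\epsilon=0$, the two limiting recurrences for $w$ are those of Lemma 3.1 with
$$(\psi^\pm)'(y)=-\log(\lambda^\pm+fe^{-y}).$$
Their equilibria are $w^+=\log\frac{1+\nu}{2+\nu}\in(-1,0)$ and $w^-=w^++D$. As $\alpha\to0$,
$$\frac{\psi^\pm(y)}{1-\lambda^\pm}\to y-w^\pm-1+e^{w^\pm-y}$$
locally uniformly. Consequently
$$D<\lim_{\alpha\to0}\frac{\psi^+(w^-)}\alpha<3D,\qquad\lim_{\alpha\to0}\frac{\psi^-(w^+)}\alpha<2.\tag{4.4}$$

### 4.2 One passage

**Lemma 4.1.** *There is an absolute constant $Q_0$ with the following property. Fix $D\ge10$ and $\bar V\ge24$. For every sufficiently small $\alpha$ there is $\tau_0>0$ such that the following holds for every $\rho>0$ and all sufficiently large $L$.*

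*Let $\epsilon=0$ and $\dot s_0=\pm V$, where $24\le V\le\bar V$. Suppose that $|s_0\pm L|\le3V$, that $|s_N\mp L|\le3V$, and that $w_{-1},w_0$ are within $\tau_0$ of $w^\mp$. Then $w_{N-1},w_N$ are within $\rho$ of $w^\pm$, and $\Delta^\pm=\mp\alpha^{-1}\sum_{k<N}G_k$ satisfies*
$$\frac D6-Q_0e^V\le\Delta^+\le3D-e^{(V-1)/2}+Q_0,\qquad -Q_0e^V\le\Delta^-\le Q_0.\tag{4.5}$$

*Proof.* Constants in $O(\cdot)$ are absolute, while those in $O_*(\cdot)$ may depend on $D,\bar V$. The symbol $o(\cdot)$ refers to $\alpha\to0$. All estimates are uniform in large $L$.

*The fast variable.* As long as $|\dot w_k|\le1$, the sequence $t_k$ is monotone with steps of length between $V-1$ and $V+1$. Let $j$ be the first index at which its sign has changed, where we count $0$ as negative. We apply Lemma 3.1 with $\psi^\mp$ before time $j$ and with $\psi^\pm$ from time $j$ on. By (4.3), the errors satisfy $|e_k|=O_*(\alpha e^{-|t_k|})$, so their sum is $O_*(\alpha)$.

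Choose $\tau_0$ so that $\tilde E_0\le\alpha^2$. Up to time $j$ we then have $\tilde E_k=O_*(\alpha)$. Hence $\dot w_j=O_*(\alpha)$ and, by convexity of $\psi^\mp$, $\hat w_j=w^\mp+o(1)$. For the new potential, both $E_j^2$ and $\tilde E_j^2$ equal $2\psi^\pm(w^\mp)+o(\alpha)$. It follows that $\dot w_k$ and $h_k$ are $O_*(\sqrt\alpha)$ throughout. In particular, $|\dot w_k|\le1$ persists by induction.

Since $N-j\to\infty$ as $L\to\infty$, Lemma 3.1(b) gives the assertion about $w_{N-1},w_N$. It also lets us assume $E_N\le\alpha^2$. With $S=\sum_{k<N}h_k^2$, (3.1) gives
$$\tfrac23\psi^\pm(w^\mp)-o(\alpha)\le S\le2\psi^\pm(w^\mp)+o(\alpha).\tag{4.6}$$

*The sum of the forces.* In $\sum_k\lambda_kh_k$, replace $\lambda_k$ by $\lambda^\mp$ for $k<j$ and by $\lambda^\pm$ for $k\ge j$. This changes the sum by $O_*(\alpha^{3/2})$. What remains telescopes to
$$\lambda^\mp(\dot w_0-\dot w_j)+\lambda^\pm(\dot w_j-\dot w_N)=O_*(\alpha^2).$$
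Hence $\sum_k\lambda_k(e^{h_k}-1)=S/2+o(\alpha)$. Moreover,
$$\sum_{k<N}\operatorname{sgn}t_k=\frac{s_0+s_N-2s_j}V=\frac{2w^\mp}V+O(1).$$
Put $\Lambda^\pm=\pm\sum_{k<N}(A_k-B_k-\operatorname{sgn}t_k)$. Then (4.2) yields
$$\Delta^+=\frac S{2\alpha}-\frac{4D}V-2\Lambda^++O(1),\qquad\Delta^-=-\frac S{2\alpha}-2\Lambda^-+O(1).\tag{4.7}$$

*The switching terms.* By (4.3), $|\Lambda^\pm|=O(e^V)$. On an upward passage, $A_k\ge\sigma(t_k)$ and $B_k\le\sigma(-t_k)$, so every term of $\Lambda^+$ is at least $-2e^{-|t_k|}$. At the crossing,
$$A_{j-1}+A_j\ge\tfrac14e^{t_{j-1}+V-1}+\tfrac14e^{-t_{j-1}}\ge\tfrac12e^{(V-1)/2}.$$
Thus $\Lambda^+\ge\frac12e^{(V-1)/2}-O(1)$. Replacing $t$ by $-t$ exchanges $A$ and $B$, so $\Lambda^-$ obeys the same bound. Combining (4.4), (4.6), (4.7) and $4/V\le1/6$ proves (4.5). $\square$

### 4.3 The trap

**Proposition 4.2.** *For suitable $D,\alpha,\epsilon$, this example has a trap.*

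*Proof.* Choose $D$ and then $V_2>30$ so that (4.5) gives

- $\Delta^++\Delta^->40$ when both speeds lie in $[24,26]$;
- $\Delta^++\Delta^-<-40$ when both speeds lie in $[V_2-1,V_2+1]$.

Take $\bar V=V_2+1$, and fix $\alpha,\tau_0$ as in Lemma 4.1.

Freeze $(A_k,B_k)$ in (4.1) at $(1,0)$ or $(0,1)$. By Lemma 3.1(c) and smoothness, the recurrence for $w$ has a fixed point $w^\pm+O(\epsilon)$ and contracts near it, uniformly for small $\epsilon$. At this fixed point $G=\pm2\alpha+O(\epsilon)$. Let $\zeta_k$ be the distance of $(w_k,w_{k-1})$ from it in the contracting norm. By (4.3), the true system satisfies (3.3) for $\pm s$, with $a=2\epsilon\alpha+O(\epsilon^2)$, with $b=O(\epsilon)$, and with $\theta,Q$ independent of $\epsilon$.

Choose $\tau$ so small that, for small $\epsilon$, Lemma 3.2 bounds the change of speed by $13\epsilon\alpha$ and leaves the last two values of $w$ within $\tau_0/2$ of $w^\pm$. Then fix $L$ so large that Lemma 3.2 applies and every passage in Lemma 4.1 ends at distance at most $\rho/2$ from equilibrium in the contracting norm, with $\rho$ as in Lemma 3.2. Define
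$$\mathcal K=\{25\le\dot s_0\le V_2,\ \ |s_0+L|\le2\dot s_0,\ \ |w_0-w^-|\le\tau_0,\ \ |w_{-1}-w^-|\le\tau_0\}.$$

Finally let $\epsilon$ be small. A passage between $-L$ and $L$ takes a bounded number of steps, so it differs by $O(\epsilon)$ from the passage with $\epsilon=0$. It changes the speed by $\epsilon\alpha\Delta^\pm+O(\epsilon^2)$. An orbit starting in $\mathcal K$ therefore makes an upward passage, a flight above $L$, a downward passage, and a flight below $-L$. At the end, the conditions on $s$ and $w$ that define $\mathcal K$ hold strictly.

The total change of speed is within $27\epsilon\alpha$ of $\epsilon\alpha(\Delta^++\Delta^-)$. It is always $O(\epsilon)$, it is positive if $\dot s_0\le25.5$, and it is negative if $\dot s_0\ge V_2-0.5$. Hence the final speed lies in $(25,V_2)$. The matrices produced are not all equal, because $X_{12}^{k}/X_{22}^{k}=e^{t_k}$.

Thus $\mathcal K$ is a trap within the invariant manifold. Every state lands on that manifold after two steps. By compactness, a sufficiently thin closed thickening of $\mathcal K$ in the two transverse coordinates is a trap in the full state space. $\square$

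## 5 Two 4×3 Counterexamples on $T_2$ and $T_3$

### 5.1 The counterexamples

Let $K=T_2$ with a fixed parameter $\Omega\ge1$, or let $K=T_3$ with $\Omega=1$. For large $J$ and small $a>0$, put
$$\delta=J^{-4},\qquad\mu=\Omega^2+\Omega+1-\delta,\qquad\omega=\frac{\Omega}{\Omega+1},$$
and use the unnormalized marginals
$$r=(e^{-J},\Omega^2,\Omega,1-\delta),\qquad c=\big(e^{a-J}(\Omega+1)/\mu,\ \Omega,\ 1\big).$$
In this section, constants in $O(\cdot)$ and constants denoted by $\gamma>0$ depend only on $\Omega$. The symbol $o(\cdot)$ refers to $J\to\infty$.

Recurrence (2.1) says that $\ddot x=-\log(p/c)$, where $p$ is the vector of column sums after the rows of $K\operatorname{diag}(e^{\hat x})$ are normalized to $r$. Put
$$w=x_2-x_3,\qquad s=\omega x_2+(1-\omega)x_3-x_1 .$$
Let $\sigma(t)$ be the fraction of row 2 sent to columns 2 and 3, and let $h=\log(p_2/c_2)-\log(p_3/c_3)$. Explicitly,
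$$T_2:\qquad t=\hat s+(1-\omega)\hat w,\qquad h=\log\frac{\Omega\sigma(t)+\sigma(\hat w)}{1-\delta+\Omega\sigma(-\hat w)},$$
$$T_3:\qquad t=\hat s+\log\Big(2\cosh\frac{\hat w}2\Big),\qquad h=\log\frac{1+\sigma(t)\sigma(\hat w)}{1-\delta+\sigma(t)\sigma(-\hat w)}.$$
In both cases $p_1=e^{-J}+\Omega^2\sigma(-t)$ and $p_2+p_3=\mu-\Omega^2\sigma(-t)$. Therefore
$$\ddot w_k=-h_k,\qquad\ddot s_k=-a+F(t_k)+\Phi(h_k),\tag{5.1}$$
where
$$F(t)=\log\frac{1+e^J\Omega^2\sigma(-t)}{1-\Omega^2\sigma(-t)/\mu},\qquad\Phi(h)=\log\big(\omega e^{(1-\omega)h}+(1-\omega)e^{-\omega h}\big).$$
The function $\Phi$ is nonnegative and comparable to $h^2$ on bounded sets. The function $F$ decreases from $J'=J+O(1)$ to $0$, with
$$F(t)=O(e^{J-t})\quad(t\ge0),\qquad J'-F(t)=O(e^t)\quad(t\le0).\tag{5.2}$$

The value $h$ lies between its limits $g^\pm(\hat w)$ at $t=\pm\infty$. On both trees,
$$g^+(y)=\log\frac{\Omega+(\Omega+1)e^y}{\Omega+1-\delta+(1-\delta)e^y},\qquad h=g^+(\hat w)+O(e^{-t})\quad(t\ge0).$$
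This function is bounded, has derivative in $(0,1)$, and vanishes at a point $w^+=O(1)$ where its derivative is at least $\gamma$. Its potential $\psi^+$ satisfies $\gamma|y|-O(1)\le\psi^+(y)\le O(1+|y|)$.

On $T_3$, $g^-$ is the constant $-\log(1-\delta)$, and $h=g^-+O(e^t)$ for $t\le0$. On $T_2$,
$$g^-(y)=-\log\big(1-\delta+(\Omega+1-\delta)e^{-y}\big)\le2\delta,\qquad|h-g^-(\hat w)|\le\Omega e^t(1+e^{-\hat w}).$$
Here $g^-$ has derivative in $(0,1)$ and vanishes at $w^-=4\log J+O(1)$. Its potential satisfies $\psi^-(y)\le(\Omega+1)e^{-y}$ for $y\le w^-$, and $\psi^-(y)\ge|y|\log2$ for $y\le0$.

### 5.2 One bounce

Put $V_1=J^3$. For $V_2$ and $L$ to be chosen, let
$$\mathcal K=\{\dot s_0=-V,\ \ V_1\le V\le V_2,\ \ |s_0-L|\le2V,\ \ |w_0-w^+|\le\delta,\ \ |w_{-1}-w^+|\le\delta\}.$$

**Lemma 5.1.** *Let $a=0$ and let $J$ be sufficiently large. There is $V_2\ge8V_1$ such that the following holds for every $\rho>0$ and all sufficiently large $L$. Every orbit starting in $\mathcal K$ turns around and rises past $L$. At every time $N$ with $\dot s_N>0$ and $s_N\ge L-1$, the values $w_{N-1},w_N$ are within $\rho$ of $w^+$, and $|\dot s_N-V|\le V/4$. Moreover:*

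- *on $T_2$, $\dot s_N\ge V+2$ if $V\le2V_1$, and $\dot s_N\le V-2$ if $V\ge V_2/2$;*
- *on $T_3$, $\dot s_N\le V-2$ if $V\le2V_1$, and $\dot s_N\ge V+2$ if $V\ge V_2/2$.*

*Proof.* On $T_3$ take $V_2=J^4$. On $T_2$ the estimates below are uniform in $V\ge V_1$, and we choose $V_2$ at the end.

*Descent.* Let $i$ be the first time with $t_i<V/3$. As long as $t$ drops by at least $V/2$ per step, the errors $h_k-g^+(\hat w_k)$ before time $i$ have absolute sum $O(e^{-V/3})$. Lemma 3.1 gives $\tilde E_k=O(\delta)$ and $\sum h_k^2=O(\delta^2)$. By (5.1) and (5.2), $\dot s_k=-V+o(1)$, so the assumed drop persists. Thus
$$\hat w_i=w^++O(\delta),\qquad\dot w_i=O(\delta),\qquad|t_i|\le V.$$
On $T_2$ we get $-O(1)\le h_i\le O(\delta)$, and on $T_3$ we get $h_i=O(\delta)$. Hence $\dot s_{i+1}=-V+F(t_i)+O(1)$ and $t_{i+1}\le-V/3$.

*Turn.* Let $j>i$ be the first time with $t_j>-V/3$, and put $P=j-i-1$.

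On $T_2$, apply Lemma 3.1 with $\psi^-$ from time $i+1$, when $\tilde E=O(1)$. While the accumulated error is at most one, we have $\dot w_k=O(1)$, $\hat w_k\ge-O(1)$ and $\sum h_k^2=O(1)$. Each error is then $O(e^{-V/3})$. Since $\ddot s_k\ge J/2$ and $t_k\ge\hat s_k-O(1)$, the turn ends within $O(V/J)$ steps. The accumulated error is therefore $o(1)$, and these bounds hold up to time $j$.

On $T_3$ we have $t_k\ge\hat s_k$, so again $P=O(V/J)$. Here $h_k=-\log(1-\delta)+O(e^{-V/3})$. Since $V\le J^4$, this also gives $\dot w_k=O(1)$ and $\sum h_k^2=O(1)$.

In both cases $W:=|\hat w_j|=O(V/J)$ and $h_j=O(1)$. During the turn, $\ddot s_k=J'$ up to errors of absolute sum $O(1)$. By (3.2),
$$\dot s_{i+1}+\dot s_j=\frac{2(s_j-s_{i+1})}P-J'+O(1).\tag{5.3}$$
We have $P\ge V/(2J')$, because $t$ is still decreasing until then. Also $s_{i+1},s_j=O(V)$. So (5.3) first gives $\dot s_j=V+O(J)$, $PJ'=2V+O(J)$ and $|t_j|\le V$.

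Now substitute $s_{i+1}=t_i+O(J)$ and $s_j=t_j-V+O(V/J)$ into (5.3). With $\chi(t)=F(t)+J't/V$, we find
$$\dot s_{j+1}=V+\chi(t_j)-\chi(t_i)-2J'+O(1).$$
For $|t|\le V$ we have $-O(1)\le\chi(t)\le J'+O(1)$. Indeed, this follows from (5.2) if $|t|\ge2J$, and from $J't/V=o(1)$ otherwise. Therefore
$$-3J-O(1)\le\dot s_{j+1}-V\le-J+O(1).\tag{5.4}$$

*Ascent.* We now have $t_{j+1}\ge V/3$. For the potential $\psi^+$, both $E_{j+1}^2$ and $\tilde E_{j+1}^2$ lie between $\gamma W-O(1)$ and $O(1+W)$. As long as $t$ rises by at least $V/2$ per step, the errors decay geometrically and have absolute sum $o(1)$. Lemma 3.1 then gives $\dot w_k=O(\sqrt V)$. Since $\ddot s\ge0$, the assumed rise persists.

Lemma 3.1(b) proves the assertion about $w_{N-1},w_N$ for large $L$, and lets us assume $E_N\le1$. By (3.1), $\sum_{j<k<N}\Phi(h_k)$ lies between $\gamma W-O(1)$ and $O(1+W)$. The terms $F(t_k)$ contribute $o(1)$. With (5.4), this gives
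$$\gamma W-3J-O(1)\le\dot s_N-V\le O(1+W)-J.\tag{5.5}$$
In particular $|\dot s_N-V|\le V/4$.

*The size of $W$.* On $T_2$, we have $\dot w_{i+1}\ge-O(\delta)$ and $\hat w_{i+1}=O(1)$, so $h_{i+1}\le-\gamma$. Afterwards $h_k\le2\delta+O(e^{-V/3})$ during the turn. If $V\le2V_1$, then $P=O(J^2)$, so $\dot w_k\ge\gamma/2$ for $i+2\le k\le j$. Thus $W$ is at least a constant multiple of $J^2$. If $V$ is sufficiently large for the given $J$, Lemma 3.1(b) gives $|\hat w_j-w^-|\le1$, so $W=O(\log J)$. Choose $V_2$ so that this holds for $V\ge V_2/2$.

On $T_3$, we have $W=(1+o(1))\delta P^2/2=(2+o(1))V^2/J^6$. This is $O(1)$ for $V\le2V_1$ and at least $J^2/3$ for $V\ge V_2/2$.

In all four cases, (5.5) gives the claim. $\square$

### 5.3 Closing the circuit

Define the open sets of states
$$\mathcal U_-=\{|s-L|<2V_1,\ |\dot s|<V_1\},\qquad\mathcal U_+=\{|\dot s|>V_2\}.$$

**Proposition 5.2.** *For suitable $J,V_2,L$ and $a>0$, every state in $\mathcal K$ starts an orbit segment, again called a circuit, that produces two different matrices. The circuit ends with velocity $-V'$, where $|V'-V|<V/3$, and with the conditions on $s$ and $w$ that define $\mathcal K$ holding strictly.*

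*(i) On $T_2$, the set $\mathcal K$ is a trap. Given $\kappa<2$, the parameters can be chosen so that every circuit produces a matrix whose $\ell_1$ row residual, for the normalized marginals, exceeds $\kappa$.*

*(ii) On $T_3$, we have $V'<V-1$ if $V\le2V_1$, and $V'>V+1$ if $V\ge V_2/2$. Circuits with $V\ge2V_1$ avoid $\overline{\mathcal U_-}$, and circuits with $V\le V_2/2$ avoid $\overline{\mathcal U_+}$.*

*Proof.* Fix $J,V_2$ as in Lemma 5.1. By (5.1), (5.2) and Lemma 3.1(c), condition (3.3) holds with $\bar V=2V_2$, with $b=Q$, and with $\theta,Q$ independent of $a$. Choose $\tau$ so that $Q\tau<1/4$ and so that $\zeta\le\tau$ puts both values of $w$ within $\delta/2$ of $w^+$. Fix $L$ so large that Lemma 3.2 applies and each bounce ends with $\zeta\le\rho/2$, with $\rho$ as in that lemma.

A bounce takes a bounded number of steps, so for small $a$ it is close to the bounce with $a=0$. Follow it to its first upward crossing of $L$, and then apply Lemma 3.2. This gives the claims about $V'$ and the final state, and hence the trap in (i). The ratio $X_{21}/X_{11}=e^J\Omega^2\sigma(-t)$ varies along the circuit.

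On $T_2$, consider the matrix produced at step $i+1$ of the bounce, when $t\le-V/3$ and $\hat w=O(1)$. Both $X_{21}$ and $X_{22}$ are $o(1)$. Its row residual is therefore at least $2\Omega^2/(\Omega^2+\Omega+1)-o(1)$. This exceeds $\kappa$ if $\Omega$ and then $J$ are large.

On $T_3$, all speeds in a circuit are less than $2V$, which gives the claim about $\mathcal U_+$. Suppose $V\ge2V_1$. The speed exceeds $1.4V_1$ during the descent and the ascent, and the turn takes place far below $L$. By the last estimate of Lemma 3.2, the flight has speed at most $V_1$ only at heights that tend to infinity as $a\to0$. This gives the claim about $\mathcal U_-$. $\square$

## 6 Counterexamples for Every Cost

*Proof of Theorem 1.1.* By Lemma 2.1, $C$ has a tight copy of $T_2$ if $m\ge5$. Otherwise it has a tight copy of $T_1$ if $n\ge4$, and of $T_2$ or $T_3$ if $(m,n)=(4,3)$. Take the corresponding data $K,\bar r,\bar c$ and set $\mathcal K$ from Proposition 4.2 or 5.2.

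Every circuit produces two different matrices with column sums $\bar c$. A tree supports at most one matrix with given marginals, so one of the two has nonzero row residual.

A circuit consists of finitely many applications of a continuous map, and the properties we proved for it are open conditions. Cover $\mathcal K$ by finitely many small neighborhoods. We obtain $\xi,R,\gamma>0$ such that every sequence that starts in $\mathcal K$ and obeys (2.1) up to errors $\xi$:

- completes a circuit with the same properties and with oscillations less than $R$;
- produces two matrices at distance more than $\gamma$;
- produces a matrix with row residual more than $\gamma$ relative to every $r$ within $\xi$ of $\bar r$.

In case (b), the last residual exceeds $\kappa+\gamma$. Apply Lemma 2.2 with these $\xi$ and $R$. Extend initial states to $\mathbb R^n$ by repeating one coordinate. By induction, for every $\eta$, the restriction of the (BDRS-OT) orbit to $\mathcal J$ completes one such circuit after another, for as long as these circuits end in $\mathcal K$.

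*The trees $T_1$ and $T_2$.* Here $\mathcal K$ is a trap, so there are infinitely many circuits. This proves nonconvergence and (1.2). Fix $x^0$ from an interior state of $\mathcal K$. As $\tilde K$ and $x^{-1}$ vary in small open sets, (2.2) ranges over an open set of initializations. This proves (a) and (b).

*The tree $T_3$.* Fix $(r,c)\in\mathcal M$, $\tilde K\in\mathcal N$ and $\eta$. Consider the initial states
$$s_0=L,\qquad\dot s_0=-V,\qquad w_{-1}=w_0=w^+,\qquad V\in[2V_1,V_2/2].$$
Let $\mathcal A_-$ be the set of $V$ whose orbit enters $\mathcal U_-$ before meeting $\overline{\mathcal U_+}$. Let $\mathcal A_+$ be the set of $V$ whose orbit enters $\mathcal U_+$ before meeting $\overline{\mathcal U_-}$. These sets are disjoint, and they are relatively open by continuous dependence on $V$.

Consider the first circuit, if any, whose starting speed lies outside $(2V_1,V_2/2)$. If that speed is at most $2V_1$, successive speeds fall by more than one until the orbit enters $\mathcal U_-$. By Proposition 5.2(ii), it has not met $\overline{\mathcal U_+}$, so $V\in\mathcal A_-$. In the same way, a speed of at least $V_2/2$ forces $V\in\mathcal A_+$.

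In particular, $2V_1\in\mathcal A_-$ and $V_2/2\in\mathcal A_+$. By connectedness, some $V$ belongs to neither set. Its orbit makes infinitely many circuits, which proves nonconvergence and (1.2).

*Uniqueness.* Each example has a feasible plan that is positive on every edge of its tree. For $T_1$ this plan is proportional to $K$. For $T_2$ and $T_3$, the entry $(2,1)$ is positive because $a>0$, and direct substitution at $a=0$ shows that the other entries are positive.

Extend the tree $T'$ of Lemma 2.2 by joining each remaining row to a column with $\Gamma_{ij}=0$. If $\xi'$ is small, the resulting spanning tree carries a plan with positive entries and marginals $(r,c)$, for every $(r,c)\in\mathcal M$. For an entry outside this tree, $\Gamma_{ij}$ is the alternating sum of $C$ around the cycle that the entry closes. It is positive when $C$ is generic. Complementary slackness now proves (c). $\square$

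In (2.2), $X^0$ does not depend on $\eta$, and $v^{-1}$ converges as $\eta\to\infty$. In case (a), a single initialization therefore fails for all sufficiently large $\eta$. So, for every cost of those sizes, the convergence theorem of [3] needs a hypothesis on the initialization.

*Proof of Corollary 1.2.* Use the tree $T'$ and the reduced cost $\Gamma$ of $C=-\log M$. The matrix $e^{-\Gamma}$ is a diagonal scaling of $M$. It equals one on $T'$, and its other entries in the rows $\mathcal I$ are reciprocals of cycle ratios and at most one. They are therefore less than $1/\Theta$.

Since $T'$ is a tree, a further diagonal scaling, depending only on $K^*$, turns the entries on $T'$ into those of $K^*$. The result $\tilde K$ lies in $\mathcal N$ if $\Theta$ is large. One $\Theta$ suffices because there are finitely many trees. The proof of Theorem 1.1 now applies with zero cost, so that $K^k=\tilde K$ in (2.3). Finally, a row scaling of $X^0$ affects neither $v^0$ nor $X^1$, so it can be dropped. $\square$

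## 7 Conclusions

For $m,n\ge3$ and $(m,n)\ne(3,3)$, every cost matrix admits an open set of marginals on which BDRS can fail at every step size. Uniqueness and nondegeneracy of the optimal plan do not prevent the failure. For $m\ge5$, the limit superior of the row residual can be made arbitrarily close to its largest possible value. A global convergence theorem for these sizes must therefore restrict the marginals or the initialization. It remains open whether BDRS can fail for any $3\times3$ problem, and how large the set of bad marginals is for a given cost.

## AI Usage Disclosure

The results and the text were produced by an AI system, Claude. No step of the proofs relies on machine computation.
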